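# Sharp Zooming Constants for Lipschitz Bandits with Heavy-tailed Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Lipschitz bandits on compact metric spaces, where the rewards have bounded central $(1+\epsilon)$-th moments. Lu et al. (2019) bound the regret by covering the arms of gap about $r$ with balls of radius $r/18$. We determine how far such constants can be improved. Their bound holds with any constant larger than 2 in place of 18, and fails at 2.

A third regime appears when a ball may have radius $1/\kappa$ times the gap of its *center*. Suppose that $O(r^{-d})$ such balls suffice at resolution $r$, where $d>0$, and let $\psi(d)=(d\epsilon+1)/(d\epsilon+\epsilon+1)$. In the worst case over arm sets, the optimal regret is $\widetilde\Theta(T^{\psi(d)})$ for $\kappa>3$, it is $\widetilde\Theta(T^{\psi(2d)})$ for $1+\sqrt2<\kappa\le3$, and it is arbitrarily close to linear for $\kappa\le1+\sqrt2$. If the covering dimension is finite, a new algorithm restores the exponent $\psi(d)$ in the middle regime. These results are cases of a complete classification of a two-parameter family of coverings. The hard arm sets are necessarily non-doubling.

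## 1. Introduction

In a Lipschitz bandit problem, a learner chooses arms $x_1,\dots,x_T$ from a known compact metric space $(\mathcal X,\mathcal D)$ of diameter at most 1. Playing $x$ yields an independent reward $y$ with unknown mean $\mu(x)$, where $|\mu(u)-\mu(v)|\le\mathcal D(u,v)$. Let $\mu_*=\max_x\mu(x)$, and call $\Delta(x)=\mu_*-\mu(x)$ the gap of $x$. The regret is
$$R(T)=\sum_{t=1}^T\Delta(x_t).$$
We allow heavy tails and assume only that, for a known $\epsilon\in(0,1]$,
$$\mathbb E\big[|y-\mu(x)|^{1+\epsilon}\mid x\big]\le1,\qquad\forall x\in\mathcal X.\tag{1}$$
Throughout, we write
$$q=1+\frac1\epsilon,\qquad\psi(d)=1-\frac1{d+q}=\frac{d\epsilon+1}{d\epsilon+\epsilon+1}.$$

Lu et al. (2019) showed that adaptive discretization achieves regret $\widetilde O(T^{\psi(d_z)})$, where $d_z$ is the zooming dimension. Static discretization gives the same expression with the covering dimension $d_c$. Two constants enter their analysis. The zooming dimension is defined through balls of radius $r/18$, a choice they attribute to technical reasons. Their Lemma 2 shows that the ball maintained around an arm $z$ has radius at least $\Delta(z)/(3\sqrt2)$.

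Such constants matter for two reasons. First, in a normed space they can change the zooming number by a factor exponential in the ambient dimension. Second, in a general compact space, where the zooming bound is also valid, they can change the exponent of $T$. We therefore ask how large the balls may be if the learner is still to compete with the best covering chosen in hindsight.

To answer this, we let a center $z$ cover an arm $x$ when their distance is at most $1/\alpha$ times the gap of $x$ and at most $1/\gamma$ times the gap of $z$. One may assume $|\alpha-\gamma|\le1$. Suppose that $O(r^{-d})$ centers suffice at resolution $r$, where $d>0$ (see Section 3.1). The table gives the optimal regret up to logarithmic factors, in the worst case over the indicated arm sets.

| Regime | Covering dimension at most $d_c$, where $d_c\ge d$ | All compact arm sets |
|---|---|---|
| $\alpha>2$ | $T^{\psi(d)}$ | $T^{\psi(d)}$ |
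| $\alpha\le2$ and $\alpha(\gamma-1)>2$ | $T^{\psi(d)}$ | $T^{\psi(2d)}$ |
| $\alpha\le2$ and $\alpha(\gamma-1)\le2$ | $T^{\psi(d_c)}$ | no fixed sublinear rate |

The first regime is reached by retuning the zooming algorithm. In the second, the usual packing argument fails, and we search for good centers by solving optimistic set cover problems. On general arm sets this search squares the number of centers, and we prove that the squaring is unavoidable up to logarithms. In the third regime, even a promise that $O(\log(2/r))$ centers suffice does not improve the worst-case exponent of static discretization.

## 2. Related Work

In this section, we review the closest results and the sources of our techniques.

### 2.1. Lipschitz Bandits

The zooming algorithm and the zooming dimension are due to Kleinberg et al. (2008). Bubeck et al. (2011) developed the related near-optimality dimension. Lu et al. (2019) extended zooming to condition (1), using the robust estimators of Bubeck et al. (2013). The constant in the zooming number varies between papers and is sometimes treated as interchangeable (Yi et al., 2025), which is correct for exponents in doubling spaces.

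Finer instance-dependent bounds are known asymptotically for finitely many arms (Magureanu et al., 2014), and through packing numbers and integrals on subsets of a cube (Potfer & Perchet, 2026).

Comparison with a best covering is classical in certified Lipschitz optimization. On an interval, Hansen et al. (1991) showed that Piyavskii's algorithm is within a constant factor of it. In higher dimensions, Bachoc et al. (2021) and Zhao (2026) obtain instance-dependent bounds with factors that depend exponentially on the dimension. Our lower bounds do not require the learner to certify anything, and they hold even when it is promised that a small covering exists.

### 2.2. Certificates and Query Complexity

Our algorithm uses the exclusion balls of Evtushenko (1971). Its analysis adapts two ideas from query complexity. Repeatedly testing a candidate certificate gives a quadratic bound (Blum & Impagliazzo, 1987). Halving arguments give the certificate size times a logarithm (Hegedűs, 1995).

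Our quadratic lower bound uses set pairs in the sense of Bollobás (1965), a grid with a distinguished column as in Göös et al. (2015), and the cheat sheet idea of Aaronson et al. (2016). The additional difficulty here is that the points forming a certificate are themselves arms. They too must be covered, without revealing the optimum. The use of rare large rewards in lower bounds follows Bubeck et al. (2013).

## 3. Sharp Constants for Adaptive Discretization

In this section, we define the coverings, present two algorithms, and state the matching lower bounds.

### 3.1. Preliminaries

Let $\mathcal B(z,\rho)$ be the closed ball of radius $\rho$ around $z\in\mathcal X$. For $r\in(0,1]$, let $N_c(r)$ be the smallest number of balls of radius $r$ that cover $\mathcal X$. Let $N_z^\kappa(r)$ be the smallest number of balls of radius $r/\kappa$ that cover
$$\mathcal X_r=\{x:r/2<\Delta(x)\le r\}.$$
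The covering and zooming dimensions are the infima of the exponents $d$ for which these numbers are $O(r^{-d})$. Lu et al. (2019) take $\kappa=18$.

Put $\Delta_r=\max(\Delta,r)$. Given $\alpha,\gamma\ge0$, we say that $z$ *serves* $x$ at resolution $r$ if
$$\alpha\,\mathcal D(x,z)\le\Delta_r(x)\qquad\text{and}\qquad\gamma\,\mathcal D(x,z)\le\Delta_r(z).\tag{2}$$
Let $K(r)$ be the smallest number of centers that together serve all of $\mathcal X$. It is finite and nonincreasing in $r$. Unlike the zooming number, it also accounts for the arms of gap below $r/2$.

Since $\Delta_r$ is 1-Lipschitz, the first inequality in (2) implies the second with $\gamma=\alpha-1$, and symmetrically. We therefore always assume $|\alpha-\gamma|\le1$. For $\kappa\ge1$, the pair $(\kappa,\kappa-1)$ measures distances only against the gap of the covered arm. The pair $(\kappa-1,\kappa)$ measures them only against the gap of the center. For the latter pair, the boundaries in the table are $\kappa=3$ and $\kappa=1+\sqrt2$.

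We use the median-of-means bound of Bubeck et al. (2013, Lemma 2). Under (1), with $n\ge16\log(e^{1/8}/\delta')$ samples, each one-sided error exceeds
$$12^{\frac1{1+\epsilon}}\left(\frac{16\log(e^{1/8}/\delta')}{n}\right)^{\frac\epsilon{1+\epsilon}}$$
with probability at most $\delta'$.

Fix $\delta\in(0,1)$ and let $\Lambda=\log(2T/\delta)$. For $a\in(0,1]$, this bound gives a routine $\mathrm{Est}(x,a)$ that plays $x$ at most $C_\epsilon a^{-q}\Lambda$ times and returns $\mu(x)$ within error $a$, with probability at least $1-\delta/T$. Every call uses fresh samples. Our algorithms start at most $T$ calls and halt after round $T$. Hence, with probability at least $1-\delta$, every returned estimate is accurate. We call this the *clean event*.

### 3.2. Warm-up: Zooming with Wide Balls

The zooming algorithm uses the confidence radius as the covering radius. Making the covering radius much larger already gives the best constant in $N_z^\kappa$. For $\kappa>2$, choose $\zeta\in(0,1/4]$ such that
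$$\tau:=\frac{1-\zeta}{1+2\zeta}\ge\sqrt{2/\kappa}.$$

**Algorithm 1 (Zooming with Wide Balls).** Start with no active arms and repeat:

1. If some arm $x$ lies outside the balls $\mathcal B(z,\rho(z))$ of all active arms $z$, activate $x$ with $\rho(x)=1$.
2. Otherwise, select an active arm $x$ maximizing $\widehat\mu(x)+(1+\zeta)\rho(x)$, and multiply $\rho(x)$ by $1-\zeta$.
3. In either case, set $\widehat\mu(x)=\mathrm{Est}(x,\zeta\rho(x))$.

**Theorem 1.** *Assume (1) and let $\kappa>2$. With probability at least $1-\delta$, Algorithm 1 satisfies*
$$R(T)\le\inf_{r_0\in(0,1]}\Bigg(r_0T+C\Lambda\sum_{r=\tau^i\ge r_0,\ i\ge0}\frac{N_z^\kappa(r)}{r^{1/\epsilon}}\Bigg),$$
*where $C$ depends only on $\epsilon$ and $\kappa$.*

For example, let $\mu(x)=-\|x\|_\infty$ on $[-1/2,1/2]^n$ with the sup metric, and let $r\le1/2$. A volume comparison gives $N_z^{18}(r)\ge18^n/2$, whereas $N_z^3(r)\le3^n$.

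Since $\Delta_r=r$ on $\mathcal X_r$, we have $N_z^\alpha(r)\le K(r)$. Taking $\kappa=\alpha$ and $r_0=T^{-1/(d+q)}$ gives the following.

**Corollary 1.** *Assume (1), $\alpha>2$ and $K(r)=O(r^{-d})$. With $\delta=1/T$, Algorithm 1 has expected regret $\widetilde O(T^{\psi(d)})$.*

### 3.3. Improved Method: Optimistic Covering

We now assume
$$\alpha\le2<\alpha(\gamma-1).\tag{3}$$
Together with $\gamma-1\le\alpha$, this implies $\gamma\le3$ and $\alpha>\sqrt2$. Choose a new $\zeta>0$ so that $\beta=1+6\zeta$ satisfies
$$\beta^3(1+2/\alpha)<\gamma.\tag{4}$$
Then $\beta^3<3/2$, so $\beta<\alpha$ and $\zeta<1/40$.

#### 3.3.1. The Algorithm

A *probe* measures how far an arm lies below a level $\theta$.

**Probe$(z,\theta,r)$.** For $a=1,\frac12,\frac14,\dots,r$, compute
$$\ell=\theta-\mathrm{Est}(z,\zeta a/2)-\zeta a/2,$$
and return $\ell$ as soon as $\ell\ge a$. If this never happens, return FOUND.

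A *sweep* tries to show that all arms of a net lie below $\theta$. It plans as if every potential center were as far below $\theta$ as the observations allow, because such a center would exclude a large ball.

**Sweep$(\theta,r)$.** Let $V$ be the set of centers of a smallest $\zeta r$-covering of $\mathcal X$. Start with the live set $A=V$, the function $\overline G\equiv+\infty$, and no plan. While $A\ne\varnothing$, repeat:

1. If there is no plan, set $\rho(z)=\beta\overline G(z)/\gamma$ for all $z\in V$. The new plan is a smallest family of balls $\mathcal B(z,\rho(z))$, $z\in V$, that covers $A$. Its radii stay fixed until it is discarded.
2. Select a ball of the plan containing the most live arms, and let $z$ be its center.
3. If one more probe would bring the number of probes in this sweep above $Tr^q$, return STOP.
4. Run Probe$(z,\theta,r)$. If it returns FOUND, return the arm $z$.
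5. Otherwise it returns a number $\ell$. Remove $\mathcal B(z,\ell)$ from $A$, and replace $\overline G(\cdot)$ by $\min\{\overline G(\cdot),\ \beta\ell+\mathcal D(\cdot,z)\}$.
6. Call the probe a *hit* if $\ell\ge\rho(z)$. Otherwise call it a *miss* and discard the plan.

When $A$ becomes empty, return CLEARED.

**Algorithm 2 (Optimistic Covering).** Pick any arm $\widehat x$. Set $U=\mathrm{Est}(\widehat x,1)+2$ and $r=1$. Repeatedly run Sweep$(U-2\zeta r,r)$ and act on its result:

- On CLEARED, decrease $U$ by $\zeta r$.
- On an arm $z$, set $\widehat x=z$ and halve $r$.
- On STOP, play $\widehat x$ in all remaining rounds.

**Theorem 2.** *Assume (1) and (3). With probability at least $1-\delta$, Algorithm 2 satisfies*
$$R(T)\le C\Lambda\inf_{r\in(0,1]}\left(rT+\frac{K(r)\,\min\{K(r),\ \log(2N_c(\zeta r))\}}{r^{1/\epsilon}}\right),$$
*where $C$ depends only on $\epsilon$, $\alpha$ and $\gamma$.*

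Balancing the two terms gives the following rates.

**Corollary 2.** *Assume (1), (3) and $K(r)=O(r^{-d})$. With $\delta=1/T$, the expected regret of Algorithm 2 is*

- *$\widetilde O(T^{\psi(2d)})$ on every compact arm set;*
- *$\widetilde O(T^{\psi(d+b)})$ if $\log N_c(r)=O(r^{-b})$;*
- *$\widetilde O(T^{\psi(d)})$ if the covering dimension is finite.*

**Remark.** The algorithm needs $\alpha$ and $\gamma$, but neither $K$ nor $d$. Step 1 solves a set cover problem exactly, and we make no claim of computational efficiency.

#### 3.3.2. Comparison with the Zooming Bound

Theorem 2 can improve the exponent even over Theorem 1. Fix $d_c>0$ and let $s_j=2^{-j}/14$ for $j\ge0$. Form a tree with root $x_*$. For each $j$, join a vertex $z_j$ to the root by an edge of length $5s_j$, and attach $\lceil s_j^{-d_c}\rceil$ leaves to $z_j$ by edges of length $2s_j$. The vertices form a compact space of covering dimension $d_c$.

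Give the root gap 0, the vertex $z_j$ gap $5s_j$, and its leaves gap $3s_j$. This gap function is 1-Lipschitz. The leaves of $z_j$ are $4s_j$ apart, so the zooming dimension equals $d_c$ for every $\kappa>2$. The zooming bound is thus $\widetilde O(T^{\psi(d_c)})$.

Now take $(\alpha,\gamma)=(3/2,5/2)$, which satisfies (3). Each $z_j$ serves its leaves, and the root serves every branch with $18s_j\le r$. Hence $K(r)=O(\log(2/r))$, and Theorem 2 gives $\widetilde O(T^{1/(1+\epsilon)})$, however large $d_c$ is.

### 3.4. Lower Bounds

In the next two theorems, the learner may be randomized and may know the arm set, the horizon and the family $\mathcal I$ of instances. Every instance has the form $\mu(x)=-\mathcal D(x,x_*)$. Its rewards satisfy (1) and also $\mathbb E[|y|^{1+\epsilon}\mid x]\le1$, so both moment models of Lu et al. (2019) are covered.

**Theorem 3.** *Let $\alpha\le2$ and $\alpha(\gamma-1)\le2$. In each case below, there are a compact arm set and a family $\mathcal I$ of instances, all satisfying $K(r)\le6+\log_3(1/r)$, with the stated property.*

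*(i) Given $d_c>0$, the covering dimension is $d_c$, and every algorithm has $\sup_{\mathcal I}\mathbb E[R(T)]\ge cT^{\psi(d_c)}$ for all $T$, where $c=c(\epsilon,d_c)>0$.*

*(ii) Given any $\varphi(T)=o(T)$, every algorithm has $\sup_{\mathcal I}\mathbb E[R(T)]\ge\varphi(T)$ for all sufficiently large $T$.*

*When $\alpha=2$, the instances also satisfy $N_z^2(r)\le4$ for all $r$.*

The last assertion shows that Theorem 1 fails at $\kappa=2$.

**Theorem 4.** *Let $\alpha\le2$ and $0<b\le d$. There are constants $C,c>0$, a compact arm set with $\log N_c(r)\le Cr^{-b}$, and a family $\mathcal I$ of instances with $K(r)\le Cr^{-d}$, such that every algorithm satisfies*
$$\sup_{\mathcal I}\mathbb E[R(T)]\ge\frac{c\,T^{\psi(d+b)}}{\log^2T},\qquad\forall T\ge3.$$

**Remark.** Taking $b=d$ shows that the dimension really doubles in the middle regime. Smaller values of $b$ show that the intermediate exponents in Corollary 2 are optimal too.

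The entries $T^{\psi(d)}$ of the table are tight by Theorem 3(i), applied with the pair $(2,1)$ and $d_c=d$. That arm set has $N_c(r)=O(r^{-d})$, and every instance satisfies $K(r)\le N_c(r/\max\{1,\alpha,\gamma\})$ for every pair $(\alpha,\gamma)$. The upper bound $\widetilde O(T^{\psi(d_c)})$ in the last row follows from Theorem 1, since $N_z^3(r)\le N_c(r/3)$.

## 4. Analysis

Sections 4.1 and 4.2 are carried out on the clean event.

### 4.1. Proof of Theorem 1

Whenever Step 2 is executed, some active ball contains an optimal arm. The index of its center is at least $\mu_*$. The selected arm therefore satisfies $\mu_*\le\mu(x)+(1+2\zeta)\rho(x)$ before its radius shrinks. Since radii start at 1, every active arm satisfies
$$\rho(x)\ge\tau\Delta(x)$$
at all times. Summing the geometrically growing sample sizes shows that an arm of positive gap is played at most $C\Lambda\Delta(x)^{-q}$ times. Its total regret is at most $C\Lambda\Delta(x)^{-1/\epsilon}$.

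Consider two active arms with gaps in $(\tau r,r]$. Both lie in $\mathcal X_r$, because $\tau\ge1/2$. The later one was outside the ball of the earlier one when activated, so their distance exceeds $\tau^2r\ge2r/\kappa$. No ball of radius $r/\kappa$ contains both, and hence there are at most $N_z^\kappa(r)$ such arms.

We sum over $r=\tau^i\ge r_0$. The remaining arms have gap at most $r_0$ and contribute at most $r_0T$. ∎

### 4.2. Proof of Theorem 2

We first record what a probe reveals. At each level $a$,
$$\ell\le\theta-\mu(z)\le\ell+\zeta a.\tag{5}$$
If the probe returns a number $\ell$, then $r\le\ell\le\theta-\mu(z)\le\beta\ell$. In that case every arm of $\mathcal B(z,\ell)$ has mean at most $\theta$. If it returns FOUND, then $\theta-\mu(z)<(1+\zeta)r$.

**Lemma 1.** *At the start of every sweep, $\mu_*\le U\le\mu(\widehat x)+4r$. At most $1+4/\zeta$ sweeps use the same $r$, and each probe in these sweeps incurs regret at most $C\Lambda r^{-1/\epsilon}$.*

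*Proof.* Initially, $\mu_*\le\mu(\widehat x)+1\le U\le\mu(\widehat x)+3$. A cleared sweep shows that $\mu\le\theta$ on $V$, so $\mu_*\le\theta+\zeta r=U-\zeta r$. A sweep returning $z$ gives $U<\mu(z)+(1+3\zeta)r\le\mu(z)+4(r/2)$. Both updates therefore preserve the inequalities. While $r$ is fixed, $U$ can fall by at most $4r$, which bounds the number of sweeps.

If a probe reaches a level $a<1$, then (5) at level $2a$ gives $\theta-\mu(z)<2(1+\zeta)a$. Since $\theta\ge\mu_*-2\zeta r$, we get $\Delta(z)\le4a$. This also holds for $a=1$. Level $a$ thus costs at most $C\Lambda a^{1-q}=C\Lambda a^{-1/\epsilon}$, and these costs form a geometric series. ∎

The next lemma is where the condition $\alpha(\gamma-1)>2$ is needed.

**Lemma 2.** *In a sweep at resolution $r$, every plan has at most $K(r)$ balls, and there are at most $C K(r)$ misses.*

*Proof.* Define $G(x)=\max\{\theta-\mu(x),r\}$. This function is 1-Lipschitz. A probe at $z$ returning $\ell$ has $\ell\le G(z)\le\beta\ell$, so $\overline G\ge G$ throughout the sweep. By Lemma 1,
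$$\Delta_r\le G+2\zeta r\le\beta G.\tag{6}$$
Fix $K(r)$ centers serving $\mathcal X$. Partition $V$ into cells by assigning each arm to a center that serves it.

Let $c$ be one of these centers, and choose $z\in V$ with $\mathcal D(c,z)\le\zeta r$. For each $x$ in the cell of $c$, (2), (6) and $\gamma\le3$ give
$$\gamma\mathcal D(x,z)\le\Delta_r(c)+3\zeta r\le\Delta_r(z)+4\zeta r\le G(z)+6\zeta r\le\beta\overline G(z).$$
Whenever a plan is made, each cell is therefore contained in one available ball. This proves the first claim.

For two arms $x,z$ of the same cell, (2) and (6) give
$$\mathcal D(x,z)\le\frac\beta\alpha\big(G(x)+G(z)\big).\tag{7}$$
Suppose that a miss at $x$ is followed, at any later time, by a miss at $z$ in the same cell, with returned value $\ell$. The plan in force at the second miss was made after the first. Hence $\gamma\rho(z)\le\beta\big(\beta G(x)+\mathcal D(x,z)\big)$. Combining this with $G(z)\le\beta\ell<\beta\rho(z)$ and (7), we obtain
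$$\gamma G(z)<\beta^3\left(G(x)+\frac{G(x)+G(z)}\alpha\right).$$
Equivalently, $G(z)<\omega G(x)$, where
$$\omega=\frac{1+1/\alpha}{\gamma\beta^{-3}-1/\alpha}.$$
By (4), $0<\omega<1$.

On the other hand, $G(x)-G(z)\le\mathcal D(x,z)$ and (7) imply
$$G(z)\ge\frac{\alpha-\beta}{\alpha+\beta}\,G(x)$$
for any two arms of a cell. The number of misses in a cell is thus at most
$$1+\frac{\log\frac{\alpha+\beta}{\alpha-\beta}}{\log(1/\omega)}.\qquad∎$$

We are now ready to prove the theorem. Write $K=K(r)$. A hit removes all live arms from the selected ball, which bounds the number of hits in two ways.

First, each plan produces at most $K$ hits. There are at most $1+CK$ plans by Lemma 2, so there are $O(K^2)$ hits. Second, the plan always covers $A$, so each hit removes at least a $1/K$ fraction of $A$. There are therefore at most $1+K\log|V|$ hits.

It follows that the number of hits and misses, plus one, is at most
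$$P(r):=C'K(r)\min\{K(r),\ \log(2N_c(\zeta r))\}$$
for a suitable constant $C'$. By Step 3, a sweep makes at most $\min\{Tr^q,P(r)\}$ probes. By Lemma 1, all sweeps at resolution $r$ together cost at most
$$C\Lambda\min\{rT,\ P(r)r^{-1/\epsilon}\}.\tag{8}$$
If STOP occurs at resolution $r$, then $Tr^q<P(r)$. The subsequent regret is at most $4rT$, so it is also bounded by (8). Initialization costs $O(\Lambda)$.

Finally, fix $r_0\in(0,1]$ and sum (8) over $r=2^{-i}$. Use the first term of the minimum for $r\le r_0$ and the second for $r>r_0$. Since $P$ is nonincreasing, the sum is $O\big(\Lambda(r_0T+P(r_0)r_0^{-1/\epsilon})\big)$. ∎

### 4.3. From Distance Queries to Regret

Both lower bounds come from the problem of locating a hidden vertex in a weighted graph.

**Definition.** A *gadget of width $M$ and hardness $Q$* is a finite metric space $(W,\mathcal D_W)$ with a set of targets $E\subseteq W$ such that:

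- **(a)** $1\le\mathcal D_W(x,e)\le3$ for all $e\in E$ and $x\ne e$.
- **(b)** For each $e\in E$, at most $M$ centers serve $W$ in the sense of (2), with $\mathcal D_W(\cdot,e)$ in place of $\Delta_r$.
- **(c)** If $e$ is uniform on $E$, every algorithm making at most $Q$ adaptive queries $x\mapsto\mathcal D_W(x,e)$ outputs $e$ with probability at most $1/2$.

By averaging, it suffices to check (c) for deterministic algorithms.

Given gadgets $W_0,W_1,\dots$ of widths $M_j$ and hardnesses $Q_j\ge1$, let $\mathcal X$ be their disjoint union together with one point $x_\infty$. Inside $W_j$, multiply all distances by $s_j=3^{-j}/18$. By (a), the resulting block has diameter at most $3^{-j-1}$. Put each point of $W_i$ at distance $3^{-i}$ from all later blocks and from $x_\infty$.

This is a compact metric space of diameter 1, and
$$N_c(r)\le1+\sum_{i\le j}|W_i|\qquad\text{for }r\ge3^{-j-1}.\tag{9}$$

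For a target $e$ of $W_j$, define the instance $I_{j,e}$ by $\mu(x)=-\mathcal D(x,e)$. Outside $W_j$, rewards are deterministic. Inside $W_j$, the reward is $\mu(x)/\pi_j$ with probability
$$\pi_j=(6s_j)^q=3^{-(j+1)q},$$
and 0 otherwise. Its $L_{1+\epsilon}$ norm is $|\mu(x)|\pi_j^{-1/q}\le1/2$. Hence the raw and central moments of every arm are at most 1. Let $\mathcal I$ be the family of all these instances.

**Lemma 3.** *Let $\alpha\le2$. The instance $I_{j,e}$ satisfies*
$$K(r)\le3+\log_3(1/r)+M_j\,\mathbf 1\{r<3^{1-j}\}.\tag{10}$$
*If $4\pi_jT\le Q_j$, then every algorithm has $\mathbb E[R(T)]\ge s_jT/4$ on some $I_{j,e}$.*

*Proof.* Note that $\alpha,\gamma\le3$. A block $W_i$ with $i<j$ has constant gap $3^{-i}$ and diameter at most a third of that, so any one of its points serves it. The same holds for the union of $x_\infty$ and the blocks after $W_j$, whose gap is $3^{-j}$. By (b), $K(r)\le j+1+M_j$. This proves (10) when $r<3^{1-j}$.

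If $r\ge3^{1-j}$, let $i=\lceil\log_3(3/r)\rceil\le j$. The union of $x_\infty$ and the blocks from $W_i$ onward has diameter at most $r/3$, so one center serves it. Thus $K(r)\le i+1$, which proves (10) in this case too.

For the second claim, we turn a bandit algorithm into a query algorithm for $W_j$. Rewards outside $W_j$ do not depend on $e$ and need no query. To simulate a pull inside $W_j$, toss a coin with heads probability $\pi_j$. On tails, return 0. On heads, query the distance and return the corresponding reward. Abort if more than $Q_j$ queries are needed. Otherwise, output the arm played in a uniformly random round.

By Markov's inequality, the simulation aborts with probability at most $1/4$. By (c), for uniform $e$, the bandit algorithm therefore plays $e$ in an expected fraction at most $3/4$ of the rounds. Every other arm has gap at least $s_j$. ∎

### 4.4. Proof of Theorem 3

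**Lemma 4.** *If $\alpha\le2$ and $\alpha(\gamma-1)\le2$, then for every integer $Q\ge1$ there is a gadget of width 3 and hardness $Q$ with $4Q+5$ points.*

*Proof.* Let $m=2Q+2$ and $w=\max\{1,\gamma-1\}$. The assumptions give $\alpha w\le2$. Since $\gamma-1\le\alpha$, they also give $w\le\sqrt2$.

Take targets $e_1,\dots,e_m$, points $u_1,\dots,u_m$, and a point $o$. Join $e_i$ to $u_l$ by an edge of length 1 whenever $i\ne l$. Join $o$ to every $u_l$ by an edge of length $w/2$. In the shortest-path metric, the distances from $e_i$ are as follows, where $l\ne i$.

| Point | $u_l$ | $o$ | $e_l$ | $u_i$ |
|---|---|---|---|---|
| Distance from $e_i$ | $1$ | $1+w/2$ | $2$ | $1+w$ |

This proves (a).

For (b), use the centers $e_i$, $u_i$ and $o$, each of which serves itself. The center $u_i$ serves every $e_l$, since they are at distance 1, $\alpha\le2$ and $\gamma\le1+w$. The center $o$ serves every $u_l$, since
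$$\frac{\alpha w}2\le1\qquad\text{and}\qquad\frac{\gamma w}2\le\frac{(\alpha+1)w}2\le1+\frac w2.$$

For (c), a query reveals at most whether one given index equals $i$. The success probability is therefore at most $(Q+1)/m=1/2$. ∎

We apply Section 4.3 to these gadgets. The bound on $K(r)$ follows from (10).

For (i), take $Q_j=\lceil3^{jd_c}\rceil$. By (9), $N_c(r)=O(r^{-d_c})$. The targets of $W_j$ are $2s_j$ apart, so $N_c(s_j/2)\ge3^{jd_c}$ and the covering dimension is exactly $d_c$. Let $j$ be the smallest integer with $3^{j(d_c+q)}\ge4T$. Then $4\pi_jT\le Q_j$, and Lemma 3 gives regret at least $s_jT/4\ge cT^{\psi(d_c)}$.

For (ii), choose increasing integers $T_j$ such that $\varphi(T)\le s_jT/4$ for all $T\ge T_j$, and take $Q_j=4T_{j+1}$. For $T_j\le T<T_{j+1}$, Lemma 3 applied to $W_j$ gives regret at least $\varphi(T)$.

Finally, let $\alpha=2$. The $j+4$ centers in the first paragraph of the proof of Lemma 3 place every arm $x$ within $\Delta(x)/2$ of its center. Three of them handle $W_j$. Each of the others handles a set of constant gap, and these gaps are distinct powers of 3. A layer $\mathcal X_r$ meets at most one such set, so $N_z^2(r)\le4$. ∎

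### 4.5. Proof of Theorem 4

It suffices to treat $(\alpha,\gamma)=(2,3)$, since this is the most restrictive pair with $\alpha\le2$.

**Lemma 5.** *Let $(\alpha,\gamma)=(2,3)$ and let $4\le k\le m$ be integers. There is a gadget of width $O(m\log^2m)$ and hardness $\lfloor km/12\rfloor$ with $\log|W|=O(k\log^2m)$.*

*Proof.* We construct a set system, turn it into a graph, and verify the three properties.

*The set system.* Take $g=1+\lceil\log_km\rceil$ grids, each with $k$ columns and $m$ rows, so that $k^g\ge km$. A target $e$ consists of:

- an *address* $a\in\{1,\dots,k\}^g$, which designates one empty column in each grid;
- one marked cell in every other column.

Encode the marks by $L=gk\lceil\log_2m\rceil$ bits $c_1(e),\dots,c_L(e)$, injectively among the targets of each address.

The ground set $\mathcal U$ consists of the grid cells, one point $u_0$, and a *sheet cell* $(a,t,v)$ for every address $a$, position $t\le L$ and bit $v$. For a target $e$ with address $a$, define
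$$\begin{aligned}
A_e&=\{u_0\}\cup\{\text{marked cells of }e\}\cup\{(a,t,c_t(e)):t\le L\},\\
B_e&=\{\text{cells of the empty columns of }e\}\cup\{(a,t,1-c_t(e)):t\le L\}.
\end{aligned}$$
Then
$$B_e\cap A_e=\varnothing,\qquad B_e\cap A_{e'}\ne\varnothing\quad\text{for all }e'\ne e.\tag{11}$$
Indeed, if the addresses differ, then $e'$ has a mark in an empty column of $e$. If they agree, the two codes differ in some bit. In particular, (11) implies that no $A_e$ is contained in another.

*The graph.* The vertices are the targets, the elements of $\mathcal U$, a *hub* $h_e$ for each target $e$, and a point $o$. The edges are:

- from $e$ to each $u\in A_e$, of length 1;
- from $h_e$ to each $u\in\mathcal U\setminus A_e$, of length 1;
- from $o$ to each hub, of length $1/2$.

Fix a target $e$, and let $e'\ne e$. The neighbors of $e$ are the points of $A_e$. The target $e'$ is adjacent to $u_0\in A_e$. The hub $h_{e'}$ is adjacent to a point of $A_e\setminus A_{e'}$, whereas $h_e$ has no neighbor in $A_e$. Every point of $\mathcal U$ is adjacent to $e'$ or to $h_{e'}$. The shortest-path distances from $e$ are therefore as follows.

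| Point | $u\in A_e$ | $e'$ or $h_{e'}$ | $o$ | $h_e$ or $u\in\mathcal U\setminus A_e$ |
|---|---|---|---|---|
| Distance from $e$ | $1$ | $2$ | $5/2$ | $3$ |

This proves (a). There are $k^gm^{g(k-1)}$ targets and $|\mathcal U|=gkm+2Lk^g+1$. Hence $\log|W|=O(gk\log m)=O(k\log^2m)$.

*Width.* Use the centers $\{e,h_e,o\}\cup A_e\cup B_e$. There are $O(gm+L)=O(m\log^2m)$ of them, and each serves itself. The remaining points are served as follows.

- A target $e'\ne e$ has gap 2. By (11), it is at distance 1 from a point of $B_e$, which has gap 3.
- A point of $\mathcal U\setminus A_e$ has gap 3. It is at distance 1 from $h_e$, which has gap 3.
- A hub has gap at least 2. It is at distance $1/2$ from $o$, which has gap $5/2$.

In each case (2) holds with $(\alpha,\gamma)=(2,3)$. This proves (b).

*Hardness.* Generate a uniform target in two steps. First mark an independent uniform cell in *every* column. Then draw an independent uniform address $a$ and erase the marks in its $g$ columns.

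Fix a deterministic algorithm making at most $Q=\lfloor km/12\rfloor$ queries. Define its *reference run* by the following answers:

- A grid cell is answered by 1 if it was marked before the erasure, and by 3 otherwise.
- Every sheet cell is answered by 3, and every target or hub by 2.
- The points $u_0$ and $o$ are answered by 1 and $5/2$.

The reference run is independent of $a$. Each target, hub and sheet cell carries an address. By the distance table, the real run coincides with the reference run and has a wrong output, unless the reference run does one of two things:

1. It queries an erased mark.
2. It queries or outputs a point with address $a$.

The second event has probability at most $(Q+1)/k^g\le(Q+1)/(km)$.

For the first event, let $N$ be the number of distinct marks found in the reference run. A query in a column with fewer than $m/2$ previously queried cells finds a new mark with conditional probability at most $2/m$. At most $2Q/m$ columns ever have $m/2$ or more queried cells, and each contains one mark. Hence $\mathbb E[N]\le4Q/m$. Given the reference run, each mark found is erased with probability $1/k$. The first event therefore has probability at most $4Q/(km)$.

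The success probability is at most
$$\frac{5Q+1}{km}\le\frac5{12}+\frac1{16}<\frac12,$$
which proves (c). ∎

To prove the theorem, apply Section 4.3 to the gadgets of Lemma 5 with
$$k_j=4+\left\lceil\frac{3^{jb}}{(j+1)^2}\right\rceil,\qquad m_j=4+\left\lceil\frac{3^{jd}}{(j+1)^2}\right\rceil.$$
Since $\log m_j=O(j+1)$, we have
$$M_j=O(3^{jd}),\qquad\log|W_j|=O(3^{jb}),\qquad Q_j\ge\frac{3^{j(d+b)}}{24(j+1)^4}.$$
By (9) and (10), $\log N_c(r)=O(r^{-b})$ and $K(r)=O(r^{-d})$, uniformly over $\mathcal I$.

For $T\ge3$, the condition $4\pi_jT\le Q_j$ holds for some $j$ with
$$3^j\le C(T\log^4T)^{1/(d+b+q)}.$$
Lemma 3 then gives regret at least $cT^{\psi(d+b)}(\log T)^{-4/(d+b+q)}$. Since $q\ge2$, the theorem follows. ∎

## 5. Conclusion and Future Work

We have determined the optimal worst-case regret exponent for every covering rule of the form (2). The constant 18 of Lu et al. (2019) can be lowered to any number above 2, and no further. When radii are measured against the gap of the center, there are two thresholds, 3 and $1+\sqrt2$. Between them, the search for good centers costs only logarithmic factors under finite covering dimension, but doubles the effective dimension on general compact spaces.

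Two questions remain. Our upper and lower bounds differ by logarithmic factors, whose exact order we have not determined. Also, the hard arm sets are built from specially designed graphs, and the thresholds may be lower for restricted geometries such as high-dimensional convex bodies.
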